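# Minimum-time control of sampled linear systems through many random waypoints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A controllable linear system with bounded inputs and at least two states must pass through $N$ prescribed states, in any order, and then reach the origin. The waypoints are independent, with a continuous density compactly supported in the controllable region. We determine the order of the minimum time for any number of inputs, uniformly over all sampling periods below a fixed threshold. The answer depends on the controllability indices and on an explicit, possibly empty, part $\Sigma$ of a hyperplane. We assume that the density is positive somewhere on $\Sigma$ or is supported away from its closure. In the first case, a vanishing fraction of the waypoints raises the growth exponent above the one predicted by the volume of typical reachable sets. In that case, and for sufficiently fine sampling, we prove that the normalized minimum time converges to an optimal transport cost on $\Sigma$, and that one linear program gives the minimum time asymptotically exactly.

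## 1 Introduction

Bako, Chen and Lecoeuche [1] used convex optimization to steer a discrete-time linear system to zero in minimum time. They left open the problem in which the trajectory must also pass through prescribed states. If the order of the visits is given, this splits into two-point problems. If the order is free, it is an asymmetric traveling salesman problem whose distances come from the dynamics.

For random points in Euclidean space, the length of the shortest tour is described by the theorem of Beardwood, Halton and Hammersley [2]. Orders of growth are known for a double integrator visiting random positions [3] and for wide classes of vehicles [4, 5]. The most general results we know are those of Adler, Gal and Karaman [6]. They assume that the sets reachable within a short time $r$ have volume of order $r^Q$, with the same $Q$ everywhere, and the tour time then has order $N^{1-1/Q}$. For a disk drive model with constant drift, Bachmat [7] found the exact constant, using the duality between chains and antichains behind the algorithm of [8].

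A linear system that is not fully actuated never has the same exponent $Q$ everywhere: the exponent jumps on a subspace through the origin. Sampling adds a second difficulty, since each waypoint must be hit at a sampling instant.

**Contributions.** Theorem 1 gives the order of the minimum time jointly in $N$ and the sampling period $h\le h_0$, under the alternative on the density stated in the abstract. It identifies the systems for which the exceptional subspace changes the exponent. For a triple integrator and a density positive at the origin, the order is
$$N^{4/5}+N^{6/7}h^{1/7}+Nh,$$
although $Q=4$ at almost every state.

Theorem 2 gives the limiting constant when the largest controllability index is simple and at least two, and the sampling is fine enough. The tour then spends almost all its time making return trips to one hyperplane, and it pairs departures with arrivals by optimal transport.

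We borrow Karp's scheme of patching the cycles of an assignment relaxation [9], the use of chains and antichains from [7, 8], and the usual small-time scaling of linear systems (see [10]). Lemma 2 is a multiscale form of the entropy counting used for random points on curves [11] and for random orders [12].

**Outline.** Section 2 states the problem and collects preliminary facts. Section 3 proves the two theorems. Section 4 gives examples, and Section 5 concludes.

## 2 The minimum-time problem with waypoints

Consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad n\ge2,\quad u\in\mathcal U, \tag{1}$$
where $(A,B)$ is controllable and $\mathcal U$ is compact and convex, with $0$ in its interior.

For $h>0$, an *$h$-trajectory* has a control that is constant on consecutive intervals of length $h$, and a duration in $h\mathbb Z$. It visits only the states it occupies at sampling instants. It is thus a trajectory of
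$$x(k+1)=e^{hA}x(k)+B_hu(k),\qquad B_h=\int_0^he^{tA}B\,dt .$$
For $h=0$ we allow all measurable controls and read $h\mathbb Z$ as $\mathbb R$.

The *controllable region* $\Omega$ consists of the states that (1) can reach from $0$ and steer to $0$. It is open and convex. Fix $x_0\in\Omega$. The waypoints $x_1,\dots,x_N$ are independent, with a continuous density $f$ whose support $K\subset\Omega$ is compact.

**Problem 1.** *Find the least duration $T_N$ of an $h$-trajectory from $x_0$ to $0$ that visits every waypoint.*

The period $h$ may depend on $N$. We write "whp" for "with probability tending to one". The constants $c,C$ do not depend on $N$ or $h$.

Let $d_h(x,x')$ be the infimum of the positive durations of $h$-trajectories from $x$ to $x'$. For a set $P$ of waypoints, consider the relaxation
$$L(P)=\min\Big\{\sum_{i,j}d_h(x_i,x_j)\pi_{ij}:\ \pi\ge0,\ \sum_j\pi_{ij}=\sum_j\pi_{ji}\ge1\ \text{ for all } i\Big\}, \tag{2}$$
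with indices ranging over $P$. Write $L_N$ when $P$ contains all the waypoints. This network flow problem has an integer optimum, which is a family of cycles covering $P$. By duality there are weights $\alpha_i\ge0$ with sum $L(P)$ such that
$$\alpha_{i_1}+\dots+\alpha_{i_k}\le d_h(x_{i_1},x_{i_2})+\dots+d_h(x_{i_k},x_{i_1}) \tag{3}$$
for every sequence of indices, with repetitions allowed.

**The indices.** Put $V_0=\{0\}$ and $V_k=\operatorname{im}[B,\dots,A^{k-1}B]$. Let $\nu$ be the least $k$ with $V_k=\mathbb R^n$, and set
$$\mu=n-\dim V_{\nu-1},\qquad D=\sum_{k=1}^{\nu}(n-\dim V_{k-1}),\qquad Q=D-\nu+1\ge n .$$
If the controllability indices are $\nu_i$, then $\nu$ is the largest, $\mu$ is its multiplicity, and $D=\sum_i\nu_i(\nu_i+1)/2$. We also use
$$\gamma=1-\frac1Q,\quad \beta=1-\frac1{Q+1},\quad \varepsilon=N^{-1/(Q+1)},\quad \rho=\max\{h,(h/N)^{1/(D+1)}\}.$$
Note that $N\varepsilon=\varepsilon^{-Q}=N^\beta$.

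**The turning set.** Suppose $\nu\ge2$. Let $\Gamma:\mathbb R^n\to\mathbb R^\mu$ be linear with kernel $V_{\nu-1}$, and put $p(x)=\Gamma Ax$ and $q(x)=\Gamma A^2x$. Then $p$ is the velocity of the output $\Gamma x$, and
$$\dot p=q(x)+p(Bu).$$
Since $\Gamma A^{\nu-1}B$ is onto and $\Gamma A^kB=0$ for $k<\nu-1$, the map $p$ is onto. If $\nu\ge3$, then $p(Bu)=0$ and $(p,q)$ is onto $\mathbb R^{2\mu}$.

When $\nu\ge2$ and $\mu=1$, define
$$H=\{p=0\},\qquad \Sigma=\{\xi\in H:\ q(\xi)+p(Bu)\ne0\text{ for all }u\in\mathcal U\}.$$
At a point of $\Sigma$ the output reverses direction, whatever the control. If $\nu\ge3$, then $\Sigma$ is dense in $H$. When $\nu=1$ or $\mu\ge2$, put $\Sigma=\emptyset$.

**Scaling.** Choose subspaces $E_k$ with $V_k=V_{k-1}\oplus E_k$, and an inner product making them orthogonal, with unit ball $\mathbb B$. When $H$ is defined, take $E_\nu\subset H$. This is possible because $p\neq0$ on $V_{\nu-1}$, and then $p$ vanishes on every $E_k$ except $E_{\nu-1}$.

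Let $\Delta_r$ multiply $E_k$ by $r^k$, so that $\det\Delta_r=r^D$. Scaling time by $r$ and the state by $\Delta_r$ turns $(A,B)$ into $(A_r,B)$, where
$$A_r=r\Delta_r^{-1}A\Delta_r=A_0+O(r).$$
The matrix $A_0$ maps $E_k$ onto $E_{k+1}$ and vanishes on $E_\nu$. Hence $A_0^\nu=0$ and $(A_0,B)$ is controllable.

**Lemma 1.**

(a) *For all $M,\eta>0$ there are $C,r_0>0$ with the following property. If $h\le r\le r_0$, every $w\in M\Delta_r\mathbb B$ can be reached from $0$, and steered to $0$, by an $h$-trajectory of duration at most $Cr$ with $|u|\le\eta$.*

(b) *Suppose $x'$ is interior to the set that (1) reaches from $x$ at time $t>0$. Then $d_h\le t+h$ on a fixed neighborhood of $(x,x')$ for all small $h$.*

(c) *For small $h$, the function $d_h$ is uniformly bounded on each compact subset of $\Omega\times\Omega$.*

*Proof.* (a) Use controls that are constant on $\nu$ equal parts of $[0,1]$. Their endpoint map for $(A_0,B)$ is onto, because polynomials of degree less than $\nu$ in $e^{A_0/\nu}$ give all polynomials in $A_0$. The endpoint map for $(A_\tau,B)$ therefore has a uniformly bounded right inverse for small $\tau$. Take $\tau\in\nu h\mathbb Z\cap[\ell r,(\ell+\nu)r]$. Then $|\Delta_\tau^{-1}w|\le M/\ell$, and it suffices to choose $\ell$ large.

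(b) Averaging a control over the sampling intervals changes the endpoint by $O(h)$. So the sampled reachable sets converge to the continuous one. They are convex, and hence eventually contain a neighborhood of any given interior point of the limit.

(c) If $x,x'\in\Omega$, then $x/\lambda,x'/\lambda\in\Omega$ for some $\lambda<1$. Thus $x$ can be steered to $x'$ with controls in $\lambda\mathcal U$. Apply (b) and compactness. □

By (c), changing $x_0$ changes $T_N$ by a bounded amount, so we take $x_0=0$. Let $T(P)$ be the minimum time for a subset $P$ of the waypoints. Both $T$ and $L$ are subadditive, and $L\le T$ almost surely.

## 3 Asymptotics of the minimum time

### 3.1 The order of growth

Call $f$ *regular* if $K\cap\overline\Sigma=\emptyset$, and *singular* if $f(\xi)>0$ for some $\xi\in\Sigma$.

**Theorem 1.** *Let $f$ be regular or singular. There are $h_0,c,C>0$ such that, for every sequence of periods $h\in[0,h_0]$, whp*
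$$c\,\Phi\le T_N\le C\,\Phi,\qquad \Phi=N^{e}+N^{1-\frac1{D+1}}h^{\frac1{D+1}}+Nh .$$
*Here $e=1-1/Q$ if $f$ is regular, and $e=1-1/(Q+1)$ if $f$ is singular.*

The upper bound comes from the dual weights. By (3), a short trajectory cannot collect much weight, so the heavily weighted waypoints have thin neighborhoods. A random sample has no large subset whose neighborhoods are thin at every scale. Three lemmas make this precise.

For $0<r\le1$ with $r\ge h$, define the cell
$$\mathcal C(x,r)=\bigcup_{t\in h\mathbb Z,\ |t|\le r}\big(e^{tA}x+\Delta_r\mathbb B\big).$$
Throughout, $x$ ranges over a bounded set, so cells have diameter $O(r)$. Since $A_r$ is bounded, $x'\in\mathcal C(x,r)$ implies
$$x\in\mathcal C(x',Cr),\qquad \mathcal C(x',r)\subset\mathcal C(x,Cr). \tag{4}$$

The set $\Delta_r^{-1}\mathcal C(x,r)$ is a union of unit balls centered at the points $e^{tA_r}\Delta_r^{-1}x$, for $t\in(h/r)\mathbb Z\cap[-1,1]$. This curve has speed comparable to $v=|r\Delta_r^{-1}Ax|$, and its velocity is nearly constant on a fixed small interval. Therefore
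$$|\mathcal C(x,r)|\asymp r^D\big(1+\min\{v,r/h\}\big). \tag{5}$$
In particular, doubling $r$ changes the volume by a bounded factor. Since $v\le Cr^{1-\nu}$,
$$|\mathcal C(x,r)|\le C\min\{r^Q,\ r^{D+1}/h\}. \tag{6}$$

For $\nu\ge2$ we have $|p(x)|\le Cr^{\nu-1}v$. For $\nu\ge3$ we also have $|q(x)|\le Cr^{\nu-2}v$, because $\Gamma A$ vanishes on $V_{\nu-2}$. Put $\tilde q=|q|$ if $\nu\ge3$, and $\tilde q=1$ if $\nu=2$. Then
$$\frac1{|\mathcal C(x,r)|}\le C\Big(\frac{r^{-Q}}{|p(x)|+r\tilde q(x)}+hr^{-D-1}\Big). \tag{7}$$

**Lemma 2.** *Fix a small $r_0>0$ and let $h\le r_*\le r_0$, $r_*>0$. Write $S_r=\bigcup_{x\in S}\mathcal C(x,r)$. With probability at least $1-1/N$, every set $S$ of waypoints satisfies*
$$\#S\le C\Big(N|S_{r_*}|+\sum_{r}\int_{S_r}\frac{dx}{|\mathcal C(x,r)|}+\log N\Big),$$
*where the sum is over $r=2^jr_*\le r_0$, $j\ge0$.*

*Proof.* At scale $r=2^jr_*$, choose a maximal set $Z_j\subset K$ whose cells are disjoint. Map each $x\in K$ to the first point $g_j(x)\in Z_j$ whose cell meets $\mathcal C(x,r)$. Put $Y_j=g_j(S)$.

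By (4) and volume doubling, $g_{j+1}(x)$ leaves boundedly many possibilities for $g_j(x)$. Also, the coarsest $Z_j$ has bounded size. Given $Y_{j+1}$, there are thus at most $e^{C\#Y_{j+1}}$ possibilities for $Y_j$. Summing over all possible sequences gives
$$\sum_{(Y_j)}\exp\Big(-C\sum_j\#Y_j\Big)\le C .$$

For a fixed sequence, the number $X$ of waypoints in $g_0^{-1}(Y_0)$ satisfies $\mathbb Ee^X\le\exp(CN|g_0^{-1}(Y_0)|)$. Markov's inequality and a union bound give, with the required probability and for all $S$,
$$\#S\le C\Big(N|g_0^{-1}(Y_0)|+\sum_j\#Y_j+\log N\Big).$$

Finally, choose one point of $S$ above each point of $Y_j$. By (4) and doubling, the cells of these points have bounded overlap, and each carries an integral of $1/|\mathcal C(\cdot,r)|$ of at least $c$. Hence $\#Y_j\le C\int_{S_r}dx/|\mathcal C(x,r)|$. The same cells show that $|g_0^{-1}(Y_0)|\le C|S_{r_*}|$. □

**Lemma 3.** *The following bounds hold whp for sufficiently small $h$.*

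(a) *Let $K'\subset K$ be compact and disjoint from $\overline\Sigma$. The set $P$ of waypoints in $K'$ satisfies $L(P)\le C(N^\gamma+N\rho)$.*

(b) *Let $\mu=1$ and $\nu\ge2$. Then $L_N\le C(N^\beta+N\rho)$. For any deterministic $\sigma\ge\max\{\varepsilon,\rho\}$, the set $P$ of waypoints with $|p|\ge\sigma$ satisfies*
$$L(P)\le C(\sigma^{-1/Q}N^\gamma+N\rho),$$
*with $C$ independent of $\sigma$.*

*Proof.* For a set $P$ of waypoints, take the weights in (3). They are bounded, by (3) and Lemma 1(c). Put
$$F_r(x)=\max\{\alpha_i:\ x\in\mathcal C(x_i,r)\},$$
with value $0$ if there is no such $i$. Apply Lemma 2 to the sets $\{x_i:\alpha_i>t\}$ and integrate in $t$. This gives
$$L(P)\le C\Big(N\!\int F_{r_*}+\sum_rI(r)+\log N\Big),\qquad I(r)=\int\frac{F_r(x)\,dx}{|\mathcal C(x,r)|}. \tag{8}$$

*Step 1: detours.* Let $x(t)$ be a bounded $h$-trajectory whose control stays in a fixed compact subset of the interior of $\mathcal U$. Take $\tau\in h\mathbb Z\cap[C_1r,(C_1+1)r]$, with $C_1$ large.

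Suppose $x(k\tau)\in\mathcal C(x_i,r)$. Then
$$x_i-x(k\tau+t)\in C\Delta_r\mathbb B$$
for some $t\in h\mathbb Z$ with $|t|\le r$. By Lemma 1(a), a small added control creates this difference at time $k\tau+t$ and then removes it. For large $C_1$, the detours for different $k$ occupy disjoint time intervals. So one $h$-trajectory visits all the waypoints concerned. Closing it up by Lemma 1(c) and using (3), we obtain
$$\sum_{0\le k\tau\le t_0}F_r(x(k\tau))\le C\qquad(t_0\le1). \tag{9}$$

*Step 2: averaging.* Apply (9) to the free trajectories $e^{tA}x$, with $t_0=1$. Integrate over the set $O$ of those $x$ for which the sum is nonzero. The Jacobians are comparable to one, so
$$\int F_r\le Cr|O|\le Cr. \tag{10}$$

We next improve this in the setting of (a). Suppose that $\nu\ge2$, that $\mu\ge2$ or $\nu=2$, and that $P\subset K'\cap\{|p|\le2\sigma\}$. We claim that
$$\int F_r\le Cr(\sigma+r). \tag{11}$$
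By (10), we may assume that $s=\sigma+r$ is small. The support of $F_r$ lies in a bounded part of the tube $\{|p|\le Cs\}$, of volume $O(s^\mu)$.

If $\mu\ge2$, then $O$ is covered by $O(1/s)$ images under the free flow of a slightly wider tube. Hence $|O|\le Cs^{\mu-1}\le Cs$.

If $\mu=1$ and $\nu=2$, each $\xi\in K'\cap H$ has an interior control $u_\xi$ with $q(\xi)+p(Bu_\xi)=0$. Otherwise $\lambda\xi$ would lie in $\Sigma$ for all $\lambda>1$. Fix $\bar u$ with $p(B\bar u)\ne0$. Use the feedback $u_\xi+b(x)\bar u$, where the affine function $b$ is chosen so that $p$ is unchanged from one sampling instant to the next.

Near $\xi$, for small $h$ and a short fixed time $t_0$, this control stays uniformly inside $\mathcal U$. The closed-loop maps preserve $p$ and have Jacobians comparable to one. Averaging (9) over this flow, for which $|O|\le Cs$, bounds the integral of $F_r$ near $\xi$ by $Crs$. Finitely many such neighborhoods cover $K'\cap H$, and (11) follows.

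*Step 3: summation.* For $\nu\ge2$, put $J(r)=\int F_r/(|p|+r\tilde q)$. Splitting the integral at $|p|=r$ gives
$$J(r)\le r^{-1}\!\int F_r+Cr^{\mu-1}. \tag{12}$$
For $\nu\ge3$ this uses the local integrability of $1/(|p|+|q|)$ on $\mathbb R^{2\mu}$. For $\nu=2$ the last term can be omitted. If $|p|\ge\sigma$ on $P$ and $r\le c\sigma$, we also have
$$J(r)\le2\sigma^{-1}\!\int F_r. \tag{13}$$

Set $\sigma_0=\max\{\varepsilon,\rho\}$ and $r_\sigma=\max\{(N\sigma)^{-1/Q},\rho\}$. For $\sigma\ge\sigma_0$ we have $r_\sigma\le r_{\sigma_0}=\sigma_0$. Note also that $hr^{-D}\le Nr$ whenever $r\ge\rho$. All sums over $r$ below are geometric and dominated by their first terms.

For (b), inequalities (7), (10) and (12) give $I(r)\le C(r^{-Q}+hr^{-D})$. Taking $r_*=\sigma_0$ in (8) yields $L_N\le CN\sigma_0$. If $|p|\ge\sigma$ on $P$, then (12) and (13) give $J(r)\le Cr/\sigma$ at every scale. Taking $r_*=r_\sigma$ yields $L(P)\le C(Nr_\sigma+\log N)$, which is the second bound.

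For (a), first suppose that $\nu=1$, or that $\mu=1$ and $\nu\ge3$. In the latter case $|p|$ is bounded below on $K'$. In both cases $I(r)\le C(r^{1-Q}+hr^{-D})$, and we take $r_*=\max\{N^{-1/Q},\rho\}$.

In the remaining cases (11) applies. Split the waypoints into the layers $\sigma\le|p|<2\sigma$, for $\sigma=2^j\sigma_0$, and the core $|p|<\sigma_0$, to which we assign $\sigma=\sigma_0$. For each part and each $r\ge r_\sigma$, inequalities (11)–(13) give $J(r)\le Cr$. Hence
$$I(r)\le C\big(r^{1-Q}+(\sigma+r)hr^{-D}\big).$$
By (8) with $r_*=r_\sigma$, the value of (2) for this part is at most
$$C(N\sigma r_\sigma+\log N)\le C\big((N\sigma)^\gamma+N\sigma\rho+\log N\big).$$
Summing over the $O(\log N)$ parts proves (a). □

**Lemma 4.** *The bounds of Lemma 3 also hold with $T$ in place of $L$.*

*Proof.* Replace $\mathcal U$ by $\mathcal U'=(1-\theta)\mathcal U$. This multiplies $\Omega$ and $\Sigma$ by $1-\theta$, so Lemma 3 still applies for small $\theta>0$. Let $L'$ be the corresponding value of (2). At most $N$ closed $h$-trajectories, with controls in $\mathcal U'$ and total duration at most $L'+1$, cover $P$. We join them at a cost $C(L'+N^\gamma+Nh)$.

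A cycle longer than a fixed small time can be joined to the origin, in both directions, at a cost bounded by a constant times its duration.

Consider a shorter cycle, of duration $t\ge h$, with mean state $\bar x$ and mean control $\bar u\in\mathcal U'$. Then $A\bar x+B\bar u=0$. The function $w=x-\bar x$ has mean zero and satisfies $|w|\le Ct$. For $k\ge1$ we have $\dot w\equiv Aw$ modulo $V_k$, so
$$\sup\operatorname{dist}(w,V_k)\le Ct\,\sup\operatorname{dist}(w,V_{k-1}).$$
Thus $w\in C\Delta_t\mathbb B$. Lemma 1(a), applied around the control $\bar u$, joins the cycle to $\bar x$ in both directions in time $Ct$.

It remains to visit these equilibria. They lie in a compact convex set $\mathcal E\ni0$ of equilibria with controls in $\mathcal U'$, and $\mathcal E$ lies in the subspace $G=\{x:Ax\in V_1\}$. For $k<\nu$ we have $G+V_{k-1}\ne\mathbb R^n$. Otherwise $\operatorname{im}A\subset V_k$, which forces $V_k=\mathbb R^n$.

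Using a basis of $G$ adapted to the spaces $G\cap V_k$, we can cover $\mathcal E$ by $Cr^{-D'}$ translates of $\Delta_r\mathbb B$, where
$$D'=\sum_{k=1}^\nu\big(\dim(G+V_{k-1})-\dim V_{k-1}\big)\le D-(\nu-1)=Q.$$
Two points of $\mathcal E$ in the same translate are joined in time $Cr$. Since $\mathcal E$ is connected, a spanning tree of the cover gives a tour of all the equilibria in time $Cr(r^{-Q}+N)$. Take $r=\max\{N^{-1/Q},h\}$. □

*Proof of Theorem 1.* The upper bounds follow from Lemma 4.

The waypoints are almost surely distinct and nonzero, so $T_N\ge Nh$. Next put
$$r=c_1\max\{N^{-1/Q},(h/N)^{1/(D+1)}\},$$
and assume $r\ge h$, since otherwise $T_N\ge Nr$ already. The states reachable from $x$ within time $r$ lie in $\mathcal C(x,Cr)$, as do those from which $x$ is reachable within that time.

Count the waypoints from which no other waypoint can be reached within time $r$. By (6), this count has mean at least $N/2$ if $c_1$ is small. Resampling one waypoint changes it by an amount with bounded second moment, so its variance is $O(N)$ by the Efron–Stein inequality. Hence $T_N\ge Nr/4$ whp.

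This proves the regular case. For singular $f$ we also need $T_N\ge cN^\beta$. Sampling can only increase the minimum time, so this follows from Theorem 2 with $h=0$. The proof of that theorem uses only the lemmas. □

### 3.2 The limit law

Assume now that $\mu=1$ and $\nu\ge2$. Normalize Lebesgue measure $d\xi$ on $H$ by $dx=d\xi\,dp$. The map $\Delta_r$ preserves $H$ and multiplies $d\xi$ by $r^Q$.

Fix $\xi\in\Sigma$. Let $a$ be the $E_{\nu-1}$ component of $A\xi\in V_{\nu-1}$, so that $p(a)=q(\xi)\ne0$. Put
$$Z(s,t)=\Big\{\int_s^te^{-\tau A_0}Bu(\tau)\,d\tau:\ u(\tau)\in\mathcal U\Big\}.$$
For $s<s'$ and $\zeta,\zeta'\in H$, write $(s,\zeta)\prec_\xi(s',\zeta')$ in the following cases:

- if $\nu\ge3$, when $\zeta'-\zeta\in Z(s,s')+\mathbb Ra$;
- if $\nu=2$, when $\dot z=A_0z+a+Bu$ can be steered from $\zeta+g(s)$ to $\zeta'+g(s')$, where $g(s)=\int_0^se^{\tau A_0}a\,d\tau$.

An *antichain* is a set with no related pair, and the *width* of a finite set is the size of its largest antichain. By Dilworth's theorem [13], the width of a partially ordered set is also the least number of chains that partition it.

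Take a Poisson process of intensity $\lambda$ in $[-R,R]\times H$. Let $\omega_R(\xi,\lambda)$ be the limit of the expected width above a large cube of $H$, divided by the volume of the cube. The proof of Lemma 5 shows that this limit exists. The relation is invariant under $(s,\zeta)\mapsto(rs,\Delta_r\zeta)$. Therefore
$$\omega_R(\xi,\lambda)\uparrow\kappa(\xi)\lambda^\beta\quad(R\to\infty),\qquad \kappa(\xi):=\sup_R\omega_R(\xi,1).$$
The function $\kappa$ does not depend on $f$. For a single input and $n\ge3$ it is constant, since then $\mathbb Ra=E_{\nu-1}$.

Define a measure on $\Sigma$ and its transport cost by
$$m(d\xi)=\kappa(\xi)\big(f(\xi)|q(\xi)|\big)^\beta d\xi,\qquad W(m)=\inf_\pi\int d_0(\xi,\xi')\,d\pi ,$$
where both marginals of $\pi$ equal $m$. Recall that $d_0$ allows only positive durations, so $d_0(\xi,\xi)$ is a return time.

**Theorem 2.** *Let $\mu=1$, $\nu\ge2$ and $h=o\big(N^{-(\nu-1)/(Q+1)}\big)$. Then $m$ is finite, and*
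$$\frac{T_N}{N^\beta}\to W(m),\qquad \frac{L_N}{N^\beta}\to W(m)$$
*in probability. The limit is positive exactly when $f$ is singular. In that case $L_N/T_N\to1$ in probability.*

The hypothesis says that $h=o(\varepsilon^{\nu-1})$, and it implies $\rho=o(\varepsilon)$. We first describe the waypoints near $\Sigma$.

Fix a closed ball containing $K$ in its interior. Let $\Sigma_\delta$ consist of the points of $H$ in this ball at which $|q(\xi)+p(Bu)|\ge\delta$ for all $u\in\mathcal U$. Choose $t_\delta>0$ so that $\dot p$ keeps its sign, with $|\dot p|\ge\delta/2$, along all trajectories of duration $t_\delta$ that start sufficiently near $\Sigma_\delta$.

Let $P_{R,\delta}$ be the set of waypoints of the form $e^{sA}\xi$, with $\xi\in\Sigma_\delta$ and $|s|\le R\varepsilon$. On this set, write $x\prec x'$ if an $h$-trajectory of duration in $(0,t_\delta]$ leads from $x$ to $x'$. Since $p$ is strictly monotone along it, such a trajectory lasts $O(\varepsilon)$ and cannot be closed. So $\prec$ is a strict partial order for large $N$.

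**Lemma 5.** *For fixed $R$ and $\delta$, the set $P_{R,\delta}$ has an antichain $S$ and a partition into chains whose counting measures, divided by $N^\beta$, both converge weakly in probability to*
$$m_{R,\delta}=\omega_R\big(\xi,f(\xi)|q(\xi)|\big)\,1_{\Sigma_\delta}\,d\xi .$$
*Here each chain is counted at its first point. The mass of $m_{R,\delta}$ is bounded independently of $R$ and $\delta$.*

*Proof.* *Step 1: the local limit.* Fix $\xi\in\Sigma_\delta$ and use the coordinates
$$(s,\zeta)\mapsto e^{\varepsilon sA}(\xi+\Delta_\varepsilon\zeta).$$
Since $N\varepsilon^{Q+1}=1$, the intensity of the waypoints in these coordinates tends to $f(\xi)|q(\xi)|$.

By variation of constants, a trajectory of duration $\varepsilon(t-s)\in h\mathbb Z$ leads from $(s,\zeta)$ to $(s',\zeta')$ exactly when
$$\zeta'=e^{(t-s')A_\varepsilon}(\zeta+w)+\varepsilon^{2-\nu}\int_0^{t-s'}e^{\tau A_\varepsilon}a_\varepsilon\,d\tau. \tag{14}$$
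Here $a_\varepsilon=\varepsilon^{\nu-1}\Delta_\varepsilon^{-1}A\xi=a+O(\varepsilon)$ and $w=\int_s^te^{-\tau A_\varepsilon}Bu\,d\tau$. As $h/\varepsilon\to0$, the convex set of possible $w$ converges to $Z(s,t)$.

For related points, $t-s$ is bounded. Since $A_0a\in E_\nu\subset H$, we have $p(e^{\tau A_\varepsilon}a_\varepsilon)=q(\xi)+O(\varepsilon)$. Applying $p$ to (14), with $\zeta$ bounded, therefore gives $t-s'=O(\varepsilon^{\nu-2})$. Taking $\zeta=0$ shows that related points have $\zeta$-coordinates a bounded distance apart.

For $s\ne s'$, every limit of (14) satisfies $\prec_\xi$. Conversely, suppose that $\prec_\xi$ is realized with $w$ interior to the corresponding set $Z$. The admissible values of $\varepsilon^{2-\nu}(t-s')$ form a grid of mesh $h/\varepsilon^{\nu-1}\to0$. Hence (14) can be solved for all large $N$.

The pairs that are related, but not through an interior $w$, form a null set. For $\nu\ge3$ and fixed $s,s'$, their differences $\zeta'-\zeta$ lie on the boundary of the projection of the convex body $Z(s,s')$ onto $H$ along $a$.

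For $\nu=2$, the vector $A_0z$ depends only on $p(z)$. With $p$ as the independent variable, the endpoint is an affine function of the control $(1,u)/(q(\xi)+p(Bu))$, which ranges over a convex set. So the possible values of $\zeta'-\zeta$ form a convex set. Those obtained with controls in $\theta\mathcal U$, for some $\theta<1$, form a dense convex subset and correspond to interior $w$. The difference of the two sets is null.

Thus $\prec$ converges to $\prec_\xi$ for almost every pair. The same holds when the base point varies with $N$ and tends to $\xi$.

*Step 2: tiling.* Replace the sample by a Poisson process of intensity $Nf$. Under the usual coupling, this changes $O(\sqrt N\varepsilon)=o(N^\beta)$ points of $P_{R,\delta}$ on average.

Tile $H$ by the images under $\Delta_\varepsilon$ of cubes of side $\ell$. The tiles meeting the boundary of $\Sigma_\delta$ carry $o(N^\beta)$ points. Above the other tiles of $\Sigma_\delta$, the widths are independent and have bounded variance. By Step 1, their means converge, uniformly in the base point, to the corresponding means for $\prec_\xi$, and these limits are continuous in $\xi$. The law of large numbers therefore applies.

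Minimum chain partitions of the tiles together form a chain partition. To obtain an antichain, take a maximum antichain above each tile, and delete its points within a fixed rescaled distance of the tile boundary. Since the relation has bounded range, the union of what remains is an antichain. The expected number of deletions is $O(N^\beta/\ell)$.

The same comparison for $\prec_\xi$ shows that $\omega_R$ exists, and that the normalized mean width for side $\ell$ differs from it by $O(1/\ell)$. It is positive for $\lambda>0$, since points related to no other point have positive density. Letting $\ell\to\infty$ slowly proves both convergence statements.

*Step 3: the mass.* For $r$ below a threshold depending on $\delta$, and for large $N$, the set $S_r$ is covered by free segments $\{e^{sA}\xi:|s|\le t_\delta/4\}$ with $\xi\in H$ bounded.

Let $\tau\asymp r$ be as in (9). No such segment has two points in $S_r$ at times differing by a nonzero multiple of $\tau$. Otherwise the detours of Lemma 3 would give $x\prec x'$ with $x,x'\in S$. So each segment spends time at most $\tau$ in $S_r$, and $|S_r|\le Cr$ with $C$ independent of $R$ and $\delta$.

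As in (7) and (12), it follows that
$$\int_{S_r}\frac{dx}{|\mathcal C(x,r)|}\le C(r^{-Q}+hr^{-D}).$$
Apply Lemma 2 with $r_*=\varepsilon$. The scales above the threshold contribute a bounded amount, so $\#S\le CN^\beta$ whp. □

The measures $m_{R,\delta}$ increase to $m$ as $R\to\infty$ and $\delta\to0$. Hence $m$ is finite, and the convergence holds in total variation.

Let $d^\circ(x,x')$ be the infimum of the $t>0$ for which $x'$ is interior to the set reachable from $x$ at time $t$. It is upper semicontinuous and locally bounded on $\Omega\times\Omega$. Let $W^\circ$ be its transport cost.

**Lemma 6.** *On finite measures supported in a fixed compact subset of $H\cap\Omega$, both $W$ and $W^\circ$ are Lipschitz for total variation. They agree on measures that have a density on $H$.*

*Proof.* Let $\pi$ be a plan for $m'$, and let $\psi$ be the density of $\min(m',m'')$ with respect to $m'$. The measure $\psi(\xi)\psi(\xi')\pi$ has marginals at most $m''$. It can be completed to a plan for $m''$ by adding mass at most $3\|m'-m''\|$. The costs are bounded, so the first statement follows.

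Clearly $W\le W^\circ$. For $0<\theta<1$, linearity gives $d^\circ(\theta x,\theta x')\le d_0(x,x')$. So the image $m'_\theta$ of $m'$ under $\xi\mapsto\theta\xi$ satisfies $W^\circ(m'_\theta)\le W(m')$. If $m'$ has a density, then $m'_\theta\to m'$ in total variation as $\theta\to1$. □

*Proof of Theorem 2.* *Lower bound.* Take an integer optimum of (2) and shortcut its cycles, keeping one visit to each point of the antichain $S$. This gives a permutation of $S$ with cost at most $L_N$. Every leg lasts at least $t_\delta$, because $S$ is an antichain.

Let $d^\delta(x,x')$ be the least $t\ge t_\delta$ at which (1) can reach $x'$ from $x$. This function is lower semicontinuous, bounds the cost of each leg from below, and is at least $\max\{d_0,t_\delta\}$.

By Lemma 5, we may pass to subsequences along which the normalized counting measure of $S$ converges almost surely. Every weak limit of the normalized measures of the legs then has both marginals equal to $m_{R,\delta}$. Hence, for each $\eta>0$, whp
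$$N^{-\beta}L_N\ge\max\{W(m_{R,\delta}),\ t_\delta\,m_{R,\delta}(H)\}-\eta. \tag{15}$$

*Upper bound near $\Sigma$.* By Lemma 6, choose a plan $\pi$ for $m_{R,\delta}$ with $\int d^\circ d\pi\le W(m_{R,\delta})+\eta$. Partition a compact neighborhood of $K\cap H$ in $H\cap\Omega$ into small pieces $G_i$ with null boundaries. By upper semicontinuity, a sufficiently fine partition satisfies
$$\sum_{i,j}\pi(G_i\times G_j)\max_{\overline G_i\times\overline G_j}d^\circ\le W(m_{R,\delta})+2\eta .$$

The matrix $\pi(G_i\times G_j)$ has equal row and column sums, so it is a finite sum of directed cycles with weights $b_k$. Run through the $k$-th cycle $\lfloor(1-\eta)b_kN^\beta\rfloor$ times. At each visit to $G_i$, traverse an unused chain located there. By Lemma 5, whp there are enough chains, and only $O(\eta N^\beta)$ remain.

Each chain takes time $O(\varepsilon)$. By Lemma 1(b) and compactness, a link from $G_i$ to $G_j$ takes at most the above maximum plus $o(1)$. Each remaining chain, and each change of cycle, costs at most $C$. Therefore whp
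$$T(P_{R,\delta})\le\big(W(m_{R,\delta})+C\eta\big)N^\beta. \tag{16}$$

*The other waypoints.* Fix $M\ge1$ and take $R\ge M/\delta$. There are three groups.

1. Those with $|p|\ge M\varepsilon$ cost at most $(CM^{-1/Q}+o(1))N^\beta$, by Lemmas 3(b) and 4.
2. Those at distance at least $\delta$ from $\Sigma$ cost $O(N^\gamma+N\rho)=o(N^\beta)$, by Lemmas 3(a) and 4.
3. Any other waypoint lies within $CM\varepsilon$ of $H$. If its projection on $H$ is in $\Sigma_{2\delta}$, then for large $N$ the free flow connects it to $\Sigma_\delta$ within time $M\varepsilon/\delta$, so it belongs to $P_{R,\delta}$. Otherwise its projection is within $2\delta$ of $\Sigma$ but outside $\Sigma_{2\delta}$. Within our fixed ball, this set has measure $v_\delta\to0$ as $\delta\to0$, since the boundary of $\Sigma$ in $H$ is null. Whp there are at most $(CMv_\delta+\eta)N^\beta$ such waypoints, and each costs at most $C$.

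Together with (16), this gives whp
$$N^{-\beta}T_N\le W(m_{R,\delta})+C\big(\eta+M^{-1/Q}+Mv_\delta\big).$$
Choose $M$ large, then $\delta$ small, then $R$ large. By Lemma 6, $W(m_{R,\delta})\to W(m)$. With (15) and $L_N\le T_N$, this proves both limits.

If $f$ is singular, some $m_{R,\delta}$ is nonzero, and (15) shows that the limit is positive. Otherwise $m=0$. □

**Remark 1.** The exponent in the condition on $h$ is sharp. The middle term of $\Phi$ equals $N^\beta(h/\varepsilon^{\nu-1})^{1/(D+1)}$. Hence $T_N/N^\beta\to\infty$ in probability whenever $h/\varepsilon^{\nu-1}\to\infty$.

**Remark 2.** For $h>0$, each coefficient of (2) is found by convex feasibility tests over horizons of at most $C/h$ steps. For singular $f$, under the hypotheses of Theorem 2, convex optimization therefore gives the value of Problem 1 up to a factor $1+o(1)$.

## 4 Examples

### 4.1 Single-input systems

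With one input, $\nu=n$, $\mu=1$ and $Q=n(n-1)/2+1$. For $|u|\le1$, Theorem 1 gives the following orders.

| System | Density | Order of $T_N$ |
|---|---|---|
| $\ddot y=u$ | any | $N^{1/2}+N^{3/4}h^{1/4}+Nh$ |
| $\ddot y=-y+u$ | supported in $-1<y<1$ | $N^{1/2}+N^{3/4}h^{1/4}+Nh$ |
| $\ddot y=-y+u$ | positive at some $(y,0)$ with $y^2>1$ | $N^{2/3}+N^{3/4}h^{1/4}+Nh$ |
| $y^{(3)}=u$ | positive somewhere on $\dot y=0$ | $N^{4/5}+N^{6/7}h^{1/7}+Nh$ |

For the oscillator, the exponent jumps once the waypoints include turning points at which the input cannot hold the system at rest.

### 4.2 Multi-input systems

Consider a generic pair $(A,B)$ with $n_u$ inputs and $n>2n_u$, and suppose $f(0)>0$. The controllability indices are as equal as possible, so $\nu\ge3$. The density is then singular exactly when $n_u$ divides $n-1$.

With two inputs and five states, the indices are $(3,2)$ and $Q=7$. For $h=o(N^{-1/4})$, the minimum time is asymptotic to $W(m)N^{7/8}$, whereas typical reachable sets suggest $N^{6/7}$. With two inputs and six states, the indices are $(3,3)$ and $\Sigma$ is empty. The continuous-time order is then $N^{9/10}$.

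## 5 Conclusion

For regular and singular densities, the order of the minimum time through random waypoints is determined by the controllability indices, the sampling period and the turning set. In the singular case with fine sampling, a thin layer around the turning set accounts for the whole leading term, and its constant is an optimal transport cost.

We have not evaluated $\kappa$ in closed form, and we give only orders of growth in the other regimes. Densities that vanish on $\Sigma$ while their support meets $\overline\Sigma$ are not covered by Theorem 1. For them, Theorem 2 shows only that $T_N=o(N^\beta)$ in probability under fine sampling.
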